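# Randomized Response in High-Dimensional Binary Response Models: Existence, Optimality, and Inference under Strong Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary response models are usually fitted to randomized response (RR) labels by maximizing a likelihood that is not concave. We study this problem with $n$ respondents and $d\to\infty$ Gaussian covariates, no intercept, a fixed signal strength and a small privacy budget $\varepsilon$. For the probit link we prove a phase transition at $n=(C+o(1))d/\varepsilon^2$, where $C$ is an explicit function of the signal strength and $o(1)$ refers to $\varepsilon\to0$. With probability tending to one, the maximum likelihood estimator exists above the threshold and does not exist below it. At zero signal, $C\approx67.9$. For the logistic link we give a variational criterion, and a single threshold at zero signal.

We also give a remedy that works on both sides of the threshold. As $\varepsilon\to0$, for a nonzero signal and a probit, logistic or Cauchy link, a smoothed likelihood maximized over a sphere attains the exact minimax risk among all locally label-private procedures. It yields valid confidence intervals for coefficients of the typical order $d^{-1/2}$.

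## 1. Introduction

**Motivation.** Zhang et al. (2025) choose an RR mechanism by maximizing the trace of the Fisher information. They then compute the maximum likelihood estimator (MLE) and report Wald intervals. Their justification keeps $d$ and $\varepsilon$ fixed while $n\to\infty$. However, privacy reduces the effective sample size to about $n\varepsilon^2/4$, so even a large survey may carry few effective observations per parameter. Moreover, the RR log-likelihood is bounded and nonconstant, so the convexity in their Assumption 4.8 cannot hold globally. This leaves two basic questions. How many respondents are needed for the MLE to exist? What is the best procedure when classical asymptotics do not apply?

**Literature review.** Three lines of work are relevant.

*Regression with RR labels.* RR is due to Warner (1965). Kairouz et al. (2015) showed that it dominates every private channel with binary input. Chowdhury et al. (2024) obtain order-optimal rates from a debiased convex loss. Their analysis of the MLE needs a bounded parameter set and a budget large enough to make the log-likelihood concave there.

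*Existence of the MLE.* Without privacy, existence is a question of linear separability (Cover, 1965). Candès & Sur (2020) found the phase transition for logistic regression, and Sur & Candès (2019) and Zhao et al. (2022) developed the corresponding inference. Koriyama & Bellec (2025) treat general convex losses. These existence arguments rely on convexity. For nonconvex losses, Mei et al. (2018) control the landscape on a bounded set when $n\gtrsim d\log d$. Vilucchio et al. (2025) obtain exact asymptotics under a replica-symmetric stability condition. In our problem replica symmetry fails at infinity, which is where existence is decided. We know of no earlier determination of this threshold.

*Spin glasses and Bayes risks.* We use the ground-state formula of Chen & Sen (2017) and Jagannath & Tobasco (2017). Continuous replica symmetry breaking for error-minimizing perceptrons was predicted by Györgyi & Reimann (1997). Barbier et al. (2019) computed Bayes risks of generalized linear models at fixed $n/d$, and our minimax constant should be viewed as a limiting case of their formula. The idea of reaching the Bayes risk with a smoothed loss appears in Advani & Ganguli (2016).

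**Goals and contributions.** All results concern Gaussian covariates without an intercept.

- For the probit link, we locate the existence threshold at every signal strength (Theorem 4.7). The statement holds at each sufficiently small *fixed* $\varepsilon$, with $n$ proportional to $d$. Theorem 4.8 gives a weaker statement for the logistic link.
- As $\varepsilon\to0$, for a nonzero signal, the global maximizer of a smoothed likelihood is exactly minimax over all local mechanisms and estimators (Theorem 4.9).
- In the same limit, we find the bias and variance of the probit MLE. We show that its Wald intervals undercover, and we give valid intervals for coefficients of order $d^{-1/2}$ (Theorem 4.10 and Corollary 4.11).

The existence theorem rests on two observations. First, the probit likelihood approaches a spin glass on a ball whose ground-state energy has a closed form, including on the boundary. Second, a randomized rounding argument improves every parameter of large norm, so an estimator that is not bounded cannot exist at all.

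**Paper organization.** Section 2 gives background, and Section 3 defines the limiting likelihood and the new estimator. Section 4 states the results, Section 5 evaluates the threshold, and Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

**LabelDP.** Covariates are public and labels are private.

**Definition 2.1.** In a *local $\varepsilon$-LabelDP mechanism*, each respondent reports once through a channel $\mathsf Q$ satisfying $e^{-\varepsilon}\mathsf Q(\cdot\mid0)\le \mathsf Q(\cdot\mid1)\le e^{\varepsilon}\mathsf Q(\cdot\mid0)$. The channel may depend on all covariates and on earlier reports.

**RR mechanism.** RR keeps a label with probability $(1+\theta)/2$ and flips it otherwise, where $\theta=\tanh(\varepsilon/2)$. Every channel in Definition 2.1 is RR followed by the kernel
$$\{e^\varepsilon \mathsf Q(\cdot\mid Y)-\mathsf Q(\cdot\mid1-Y)\}/(e^\varepsilon-1).$$
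Lower bounds for RR therefore hold for all local mechanisms (Kairouz et al., 2015).

**Ground states.** For a power series $\xi$ with nonnegative coefficients and $0\le s<a$, put
$$\mathcal E_\xi(s,a)=\inf_F\frac12\Big\{\xi'(s)F(s)+\int_s^a\Big(\xi''F+\frac1F\Big)dt\Big\}.\tag{1}$$
The infimum is over continuous, positive, nonincreasing, concave functions $F$ on $[s,a]$.

**Fact 2.2** (Chen & Sen, 2017, Theorem 1). *Let $\xi$ be a polynomial with nonnegative coefficients. A centered Gaussian process $H$ on the unit sphere of $\mathbb R^N$ with covariance $\xi(u^\top u')$ satisfies $N^{-1/2}\mathbb E\max H\to\mathcal E_\xi(0,1)$.*

In their notation, $F(t)=L-\int_0^t\alpha$. By rotation invariance, the linear part of $H$ acts as their external field, with $h^2=\xi'(0)$. The constant part does not affect the expectation.

## 3. Methodology

### 3.1. RR binary response models

The true labels satisfy $\mathbb P(Y_i^*=1\mid X_i)=G(X_i^\top\beta_*)$. Let $Y_i$ be the RR reports, and write $y_i=2Y_i-1$ and $\phi=2G-1$. Then $\mathbb E(y_i\mid X_i)=\theta\phi(X_i^\top\beta_*)$. Up to a constant, the log-likelihood is
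$$\ell(\beta)=\sum_{i=1}^n\log\{1+\theta y_i\phi(X_i^\top\beta)\}.$$
The MLE *exists* if $\ell$ attains its supremum on $\mathbb R^d$. Put
$$\gamma=\|\beta_*\|,\qquad\lambda_n=n\theta^2/d.$$

Let $u_*=\beta_*/\gamma$, or any unit vector if $\gamma=0$. The profile likelihood is
$$L_n(r,m)=d^{-1}\sup\{\ell(ru)-\ell(\beta_*):\ \|u\|=1,\ u^\top u_*=m\}.$$
We allow $r=\infty$ by reading $\phi(\infty\cdot z)$ as $\operatorname{sign}z$.

Let $Z,Z_t$ be standard normal with correlation $t$, and set $\zeta_r(t)=\mathbb E\phi(rZ)\phi(rZ_t)$. The limiting profile will be the continuous extension to $[0,\infty]\times[-1,1]$ of
$$L_\lambda(r,m)=\sqrt\lambda\,\mathcal E_{\zeta_r}(m^2,1)-\frac\lambda2\,\mathbb E\{\phi(rZ)-\phi(\gamma Z_m)\}^2.\tag{2}$$

### 3.2. The probit profile

For $G=\Phi$, use the coordinates
$$a=\frac{r^2}{1+r^2},\qquad v=m\sqrt a,\qquad\rho^2=\frac{\gamma^2}{1+\gamma^2},\qquad\kappa^2=\frac{2\lambda}\pi.$$
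The domain is $v^2\le a\le1$, and $a=1$ represents infinite norm. With $t_0(s)=(s+\sqrt{s^2+8})/4$ and $t_1=\min\{a,t_0(s)\}$, define
$$E(s,a)=\frac{\sqrt{t_1-s}}{(1-t_1^2)^{1/4}}+\int_{t_1}^a\frac{\sqrt t\,dt}{(1-t^2)^{3/4}},\qquad E(1,1)=0,$$
$$\Psi_\kappa(v,a)=\kappa^{-1}E(v^2,a)+\arcsin(\rho v)-\tfrac12\arcsin a.$$

Two points will compete for the maximum of $\Psi_\kappa$.

*The finite candidate.* Let $\tau_1\in(0,\pi/4]$ solve $\cos\tau\cos2\tau=\rho^2$. For $0<\tau<\tau_1$, put
$$\omega=\tau+\arcsin\frac{\rho^2}{\cos\tau},\qquad K(\tau)=\frac{1+\tan\tau\tan\omega}{\sqrt{\tan\tau}},\qquad P(\tau)=\Big(\frac\rho{\cos\tau},\ \sin\omega\Big).\tag{3}$$
Let $\tau_\kappa$ be the smallest root of $K(\tau)=\kappa$, when there is one.

*The candidate at infinity.* This is $(v_\infty,1)$, where $v_\infty\in[0,1)$ solves
$$H(v_\infty^2)=\kappa^2\rho^2,\qquad H(s)=\frac{s(1-\rho^2s)\,t_0(s)}{\{1-t_0(s)^2\}^{3/2}}.\tag{4}$$

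### 3.3. The smoothed likelihood

Suppose $\gamma$ lies in a known compact interval $\Gamma\subset(0,\infty)$. Define $q\in(0,1)$ and a smoothed link $\psi$ by
$$\frac q{1-q}=\lambda\zeta_\gamma'(q),\qquad\psi(z)=\mathbb E\,\phi\big(\gamma\sqrt q\,z+\gamma\sqrt{1-q}\,Z\big).\tag{5}$$
The procedure has three steps.

1. Choose $\widehat\gamma\in\Gamma$ to make $1+\lambda_n\{\mathbb EZ\phi(\widehat\gamma Z)\}^2$ closest to $\|\sum_iy_iX_i\|^2/(nd)$.
2. Obtain $\widehat q$ and $\widehat\psi$ from (5), using $(\widehat\gamma,\lambda_n)$.
3. Let $\widehat u$ maximize $\sum_i\log\{1+\theta y_i\widehat\psi(X_i^\top u)\}$ over unit vectors. Report $\widetilde\beta=\widehat\gamma\sqrt{\widehat q}\,\widehat u$.

For the probit link, $\psi$ is again a probit link. Step 3 then maximizes the ordinary RR likelihood on a sphere of suitable radius. Throughout, ties are broken in a rotation-equivariant way, for instance after a random rotation of the covariates.

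## 4. Theoretical results

**Assumption 4.1.** The observations are i.i.d., $X_i\sim N(0,I_d)$, and $\gamma\ge0$ is fixed.

**Assumption 4.2.** $G(t)=\mathbb E\,\Phi(t/S)$ for a positive random variable $S$, and $G'$ is bounded.

**Assumption 4.3.** $d\to\infty$, $\varepsilon\to0$ and $\lambda_n\to\lambda\in(0,\infty)$.

Assumption 4.2 covers the probit, logistic and Cauchy links (Andrews & Mallows, 1974). Assumption 4.3 lets $\varepsilon$ decrease at any rate. Existence is invariant under invertible linear maps, so the existence results also cover $N(0,\Sigma)$ covariates with $\Sigma\succ0$ and $\gamma^2=\beta_*^\top\Sigma\beta_*$.

**Lemma 4.4.** *Under Assumptions 4.1–4.3, $L_n\to L_\lambda$ uniformly in probability. For the probit link, $L_\lambda=\kappa^2(\Psi_\kappa-\frac12\arcsin\rho^2)$.*

### 4.1. Existence of the MLE

**Lemma 4.5.** *For each $\gamma\ge0$, the equation*
$$\Psi_\kappa(P(\tau_\kappa))=\Psi_\kappa(v_\infty,1)\tag{6}$$
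*has exactly one solution $\kappa_c(\gamma)\in(0,\infty)$. The unique maximizer of $\Psi_\kappa$ is $(v_\infty,1)$ if $\kappa<\kappa_c$, and $P(\tau_\kappa)$ if $\kappa>\kappa_c$.*

A limiting profile cannot distinguish a very large maximizer from no maximizer. The next lemma does so. It uses a tail condition that holds for the probit and logistic links:
$$\{1-G(2t)\}/\{1-G(t)\}\to0\qquad(t\to\infty).\tag{7}$$

**Lemma 4.6.** *Suppose Assumptions 4.1–4.2 and (7) hold. For every $\lambda>0$ there are $M<\infty$ and $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ is fixed, $d\to\infty$ and $\lambda_n\to\lambda$, then with probability tending to one no $\beta$ with $\|\beta\|\ge M$ maximizes $\ell$. If $\lambda$ is below an absolute constant $c_0>0$, one can take $M=0$.*

Say that the MLE *exists at level $\lambda$* if there is $\varepsilon_0>0$ such that, for every fixed $\varepsilon<\varepsilon_0$,
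$$\mathbb P(\text{the MLE exists})\to1\quad\text{whenever }d\to\infty\text{ and }\lambda_n\to\lambda.$$
Say that it *fails at level $\lambda$* if the same holds with limit $0$.

**Theorem 4.7** (Phase transition). *Suppose Assumption 4.1 holds and $G=\Phi$. Put $\lambda_c(\gamma)=\pi\kappa_c(\gamma)^2/2$. The MLE fails at every level $\lambda<\lambda_c(\gamma)$ and exists at every level $\lambda>\lambda_c(\gamma)$.*

Since $\theta\sim\varepsilon/2$, the critical sample size is $(4\lambda_c+o(1))d/\varepsilon^2$.

**Theorem 4.8** (Other links). *Suppose Assumptions 4.1–4.2 and (7) hold.*

(i) *The MLE fails at level $\lambda$ if every maximizer of $L_\lambda$ has $r=\infty$. It exists at level $\lambda$ if every maximizer has $r<\infty$.*

(ii) *It fails at all levels below $c_0$ and exists at all sufficiently large levels.*

(iii) *If $\gamma=0$, a single threshold separates failure from existence.*

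*Remark.* The boundary $r=\infty$ describes Manski's (1975) maximum score estimator. Under Assumptions 4.1 and 4.3 with a probit link, the proofs of Lemmas 4.4 and 4.5 show that its cosine with $u_*$ tends to $v_\infty$. Taking $\gamma=0$ gives the Rademacher complexity of homogeneous halfspaces on Gaussian points. If $d\to\infty$ and $n/d\to\infty$, then in probability
$$\frac1{\sqrt{nd}}\max_u\sum_iy_i\operatorname{sign}(X_i^\top u)\to\sqrt{\frac2\pi}\Big\{1+\frac{\pi/2+\log(1+\sqrt2)}{\sqrt2}\Big\}\approx2.181.$$

### 4.2. Optimal estimation

**Theorem 4.9** (Exact minimax risk). *Suppose Assumptions 4.1–4.3 hold and $\gamma\in\Gamma$. Equation (5) has a unique solution $q$, and*
$$\inf\ \sup_{\|\beta_*\|=\gamma}\mathbb E\|\check\beta-\beta_*\|^2\to\gamma^2(1-q),$$
*where the infimum is over all local $\varepsilon$-LabelDP mechanisms and all estimators $\check\beta$. RR followed by $\widetilde\beta$ attains this limit for every $\lambda>0$.*

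### 4.3. Inference with privacy

Let $\widehat\beta$ be the MLE. Let $\widehat J$ be the total Fisher information given the covariates, evaluated at $\widehat\beta$.

**Theorem 4.10** (Distribution of the MLE). *Suppose Assumptions 4.1 and 4.3 hold, $G=\Phi$ and $\lambda>\lambda_c(\gamma)$. Take $\tau=\tau_\kappa$, $\omega$ from (3), and $a=\sin\omega$. If $\sqrt d\,\beta_{*j}$ is bounded, then*
$$\sqrt d(\widehat\beta_j-\mu\beta_{*j})\Rightarrow N(0,\sigma^2),\qquad\mu=\frac1{\cos\tau}\sqrt{\frac{1-\rho^2}{1-a}}>1,\qquad\sigma^2=\tan\tau\sqrt{\frac{1+a}{1-a}}.$$
*If $\beta_{*j}=0$, then $\widehat\beta_j/\{(\widehat J^{-1})_{jj}\}^{1/2}\Rightarrow N(0,(1+\tan\tau\tan\omega)^2)$, so the Wald interval undercovers.*

**Corollary 4.11.** *Under the assumptions of Theorem 4.9, if $\sqrt d\,\beta_{*j}$ is bounded, then*
$$\frac{\widetilde\beta_j}{\widehat q}\pm z_{1-\alpha/2}\,\widehat\gamma\sqrt{\frac{1-\widehat q}{\widehat q\,d}}$$
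*covers $\beta_{*j}$ with probability tending to $1-\alpha$. Its variance constant is optimal in the following sense. If a rotation-equivariant local $\varepsilon$-LabelDP estimator satisfies $\check\beta^\top\beta_*\to\gamma^2$ and $\|\check\beta-\beta_*\|^2\to V$ in probability, then $V\ge\gamma^2(1-q)/q$.*

## 5. Numerical values

The following values come from solving (6), not from simulation.

| $\gamma$ | $\kappa_c^2$ | critical $n\varepsilon^2/d$ |
|---|---|---|
| 0 | 10.80 | 67.9 |
| 1 | 22.2 | 140 |

The transition gives little warning. Just above the threshold for $\gamma=1$, the bias factor is $\mu\approx1.05$, and the null Wald statistic has standard deviation about $1.03$. Without privacy, by contrast, the norm of the MLE diverges as the threshold is approached (Sur & Candès, 2019).

For scale, the smallest budget simulated by Zhang et al. (2025) has $n\varepsilon^2/d=62.5$. Their design has $d=4$ and an intercept, so our theorems do not apply to it directly.

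## 6. Conclusion

Under strong privacy, the RR likelihood can fail to have a maximizer on data that are far from separable. For the Gaussian probit model we located this failure explicitly. Smoothing the link and fixing the norm removes it and is minimax optimal.

The results have several limitations. At fixed $\varepsilon$, the threshold is determined only up to a factor that tends to one as $\varepsilon\to0$. For the logistic link with $\gamma>0$, we have not proved that the criterion changes only once. We do not treat intercepts or non-Gaussian covariates, and we make no claim about the time needed to compute $\widehat u$.

## References

- Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS*.
- Andrews, D. and Mallows, C. (1974). Scale mixtures of normal distributions. *JRSS B*.
- Bandeira, A., Maillard, A., Mendelson, S. and Paquette, E. (2024). Fitting an ellipsoid to a quadratic number of random points. *ALEA*.
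- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Candès, E. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chatterjee, S. (2005). A simple invariance theorem. arXiv preprint.
- Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models. *Comm. Math. Phys.*
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*
- Chowdhury, S. R., Zhou, X. and Natarajan, N. (2024). Differentially private reward estimation with preference feedback. *AISTATS*.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
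- Deshpande, Y. and Montanari, A. (2014). Information-theoretically optimal sparse PCA. *ISIT*.
- Györgyi, G. and Reimann, P. (1997). Parisi phase in a neuron. *Phys. Rev. Lett.*
- Jagannath, A. and Tobasco, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*
- Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
- Koriyama, T. and Bellec, P. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. arXiv:2501.03163.
- Manski, C. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics*.
- Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*
- Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
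- Vilucchio, M. et al. (2025). Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv preprint.
- Warner, S. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA*.
- Zhang, C., Han, Y., Wang, Y., Yan, X., Kong, L., Li, T. and Jiang, B. (2025). Differentially private analysis for binary response models: optimality, estimation, and inference. *ICML*.
- Zhao, Q., Sur, P. and Candès, E. (2022). The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. *Bernoulli*.

# Appendix

Inner products and norms of functions are taken in $L^2(N(0,I_d))$. We write $f_*(x)=\phi(x^\top\beta_*)$. Sheppard's formula $\mathbb E\operatorname{sign}Z\operatorname{sign}Z_t=\frac2\pi\arcsin t$ and Assumption 4.2 give
$$\zeta_r(t)=\frac2\pi\,\mathbb E\arcsin(Rt),\qquad R=\frac{r^2}{\sqrt{(r^2+S^2)(r^2+S'^2)}},\tag{A.1}$$
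where $S'$ is an independent copy of $S$. Also $\zeta_r'(1)=r^2\mathbb E\phi'(rZ)^2<\infty$ for finite $r$.

## A. The limiting likelihood

Call a class $\mathcal F$ of functions $\mathbb R^d\to[-1,1]$ *regular* if its $L^2$ covering numbers at radius $\eta$ are at most $(C/\eta)^{Cd}$ under every probability measure. For a fixed monotone $g$ with values in $[-1,1]$, the class $\{g(x^\top\beta)\}$ is regular (van der Vaart & Wellner, 1996, Section 2.6). Subsets, finite unions and products of regular classes are regular.

Put
$$\mathbb Z(f)=(nd)^{-1/2}\sum_i\{y_if(X_i)-\theta\langle f,f_*\rangle\}.$$
Let $W$ be the centered Gaussian process with covariance $\langle f,g\rangle$.

**Lemma A.1.** *Under Assumptions 4.1 and 4.3, every regular class satisfies:*

(a) *Uniformly in $f$,*
$$d^{-1}\sum_i\log\{1+\theta y_if(X_i)\}=\sqrt\lambda\,\mathbb Z(f)+\lambda\langle f,f_*\rangle-\tfrac\lambda2\|f\|^2+o_P(1).$$

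(b) $\limsup\mathbb E\sup_{\|f-g\|\le\eta}|\mathbb Z(f)-\mathbb Z(g)|\le C\eta\sqrt{\log(C/\eta)}$.

(c) $\sup_f\mathbb Z(f)=d^{-1/2}\mathbb E\sup_fW(f)+o_P(1)$.

**Proof.** Note that $d/n\to0$. The local maximal inequality (Chernozhukov et al., 2014, Corollary 5.1) bounds the expectation in (b) by
$$C\eta\sqrt{\log(C/\eta)}+C\sqrt{d/n}\,\log(C/\eta).$$
This proves (b). The same inequality gives $\sup|\mathbb Z|=O_P(1)$ and $\sup|n^{-1}\sum_i f(X_i)^2-\|f\|^2|=o_P(1)$. Expanding the logarithm to second order leaves an error $O(n\theta^3)=o(d)$, which proves (a).

For (c), one observation changes $\sup\mathbb Z$ by at most $2/\sqrt{nd}$. Its variance is therefore $O(1/d)$, and it suffices to compare expectations. By (b) and Dudley's bound for $W$, we may restrict to an $\eta$-net with $\eta$ fixed.

On the net we use Lindeberg replacement, as in Chatterjee (2005). Replace the maximum by
$$\mathsf S(z)=(bd)^{-1}\log\sum_fe^{bdz_f},$$
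at a cost of at most $C\log(C/\eta)/b$. Replace the summands of $\mathbb Z$, one at a time, by centered Gaussian vectors with the same covariance.

Write either kind of summand as $g/\sqrt{nd}$, and let $z$ be the sum of the others. The third derivative of $t\mapsto \mathsf S(z+tg/\sqrt{nd})$ is at most
$$8(bd)^2(nd)^{-3/2}[\,|g|^3]_t$$
in absolute value, where $[\cdot]_t$ is the average under the softmax weights. With $c=tb\sqrt{d/n}\le1$, Jensen's inequality gives
$$[\,|g|^3]_t\le[\,|g|^3e^{cg}]_0\,[e^{-cg}]_0.$$
The weights at $t=0$ are independent of $g$. Each $g_f$ is either bounded by $2$ or Gaussian with variance at most $1$. By Cauchy–Schwarz, the right side has bounded expectation. The total replacement error is thus $O(b^2\sqrt{d/n})\to0$.

The resulting Gaussian process becomes $W/\sqrt d$ after adding the independent negligible term $\theta\langle f,f_*\rangle Z/\sqrt d$. Let $b\to\infty$, and then $\eta\to0$. ∎

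**Lemma A.2.** *Let $\xi$ have nonnegative coefficients, with $\xi'(0)>0$ and $\xi'(a)<\infty$, and let $0\le s<a$.*

(a) *A centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\xi(s+(a-s)u^\top u')$ has*
$$N^{-1/2}\mathbb E\max\to\mathcal E_\xi(s,a)\le\sqrt{(a-s)\xi'(a)}.$$

(b) *Suppose $\xi''(a)<\infty$, and let $t_1$ minimize $\xi'(t)/(t-s)$ on $(s,a]$. If $t_1=a$, or if $(\xi'')^{-1/2}$ is concave on $[t_1,a]$, then*
$$\mathcal E_\xi(s,a)=\sqrt{(t_1-s)\xi'(t_1)}+\int_{t_1}^a\sqrt{\xi''}.$$

Part (b) is the formula of Chen & Sen (2017), with concavity required only on $[t_1,a]$.

**Proof.** (a) A change of variables in (1) reduces to $(s,a)=(0,1)$. Split $\xi$ into a Taylor polynomial and a remainder whose derivative at $1$ is $\eta$. By Sudakov–Fernique comparison with a linear process, the remainder changes the expected maximum by at most $\sqrt{\eta N}$. Since $F\le F(0)$, it changes (1) by a factor of at most $1+\eta/\xi'(0)$. Apply Fact 2.2 and let $\eta\to0$. Constant functions $F$ give the upper bound.

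(b) Put $c^2=(t_1-s)/\xi'(t_1)$ and $k(t)=\xi'(t)-(t-s)/c^2$. Then $k\ge0$ and $k(t_1)=0$. Using $1/F\ge2/c-F/c^2$ and integrating by parts,
$$\xi'(s)F(s)+\int_s^{t_1}(\xi''F+1/F)\ge\frac{2(t_1-s)}c-\int_s^{t_1}k\,dF\ge2\sqrt{(t_1-s)\xi'(t_1)}.$$
On $[t_1,a]$ we have $\xi''F+1/F\ge2\sqrt{\xi''}$.

Equality holds throughout for $F=c$ on $[s,t_1]$ and $F=(\xi'')^{-1/2}$ on $(t_1,a]$. If $t_1<a$, stationarity gives $\xi''(t_1)=c^{-2}$, so this $F$ is continuous. It is also nonincreasing and concave. ∎

**Proof of Lemma 4.4.** The slice at $(r,m)$ consists of the functions
$$x\mapsto\phi\big(r\,x^\top(mu_*+\sqrt{1-m^2}\,u)\big),\qquad u\perp u_*,\quad\|u\|=1.$$
On it, $W$ has covariance $\zeta_r(m^2+(1-m^2)u^\top u')$. For $0<r<\infty$ and $|m|<1$, Lemmas A.1(c) and A.2(a) show that the supremum of $\mathbb Z$ over the slice tends to $\mathcal E_{\zeta_r}(m^2,1)$.

The displayed functions are $L^2$-continuous in $(r,m)\in[0,\infty]\times[-1,1]$, uniformly in $u$ and $d$. By Lemma A.1(b), the slice suprema are asymptotically equicontinuous. Their limit therefore extends continuously, and the convergence is uniform. Lemma A.1(a) now gives (2).

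For the probit link, (A.1) turns the slice covariance into $\frac2\pi\xi(s+(a-s)u^\top u')$, with $\xi=\arcsin$ and $s=v^2$. Here
$$\xi'(t)=(1-t^2)^{-1/2},\qquad\xi''(t)=t(1-t^2)^{-3/2}.$$
The ratio $\xi'(t)/(t-s)$ decreases until $t(t-s)=1-t^2$, that is, until $t=t_0(s)$, and then increases. For $F=(\xi'')^{-1/2}$, differentiation gives
$$\frac{F''}F=\frac34\Big\{\frac1{t^2}-\frac{t^2}{(1-t^2)^2}\Big\}.$$
Thus $F$ is concave for $t\ge1/\sqrt2$. Since $t_0(s)\ge t_0(0)=1/\sqrt2$, Lemma A.2(b) applies. It gives $\mathcal E_\xi=E$ for $s<a<1$, and continuity covers the remaining points.

Finally, the squared distance in (2) equals $\frac2\pi\{\xi(a)-2\xi(\rho v)+\xi(\rho^2)\}$ by Sheppard's formula. ∎

## B. The threshold

**Proof of Lemma 4.5.** Keep $\xi=\arcsin$ and $s=v^2$. The derivative of $\sqrt{(t-s)\xi'(t)}$ at $t_0$ equals $\sqrt{\xi''(t_0)}$. Hence $E$ is $C^1$ for $s<a<1$, and for $s<a\le1$,
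$$\partial_sE=-\tfrac12\sqrt{\xi'(t_1)/(t_1-s)}.\tag{A.2}$$

*Step 1: finite maximizers.* Let $(v,a)$ maximize $\Psi_\kappa$, with $a<1$. Then $a>s$, because $E$ grows like $\sqrt{a-s}$ at that edge. For $a\ge t_0(s)$,
$$\partial_a\Psi_\kappa=\xi'(a)\{\kappa^{-1}a^{1/2}(1-a^2)^{-1/4}-1/2\}.$$
The expression in braces is strictly increasing, so a zero of it cannot be a maximum. Hence $a<t_0(s)$. Equivalently,
$$\Theta:=a(a-s)/(1-a^2)<1.$$

Put $T=E^2=(a-s)/\sqrt{1-a^2}$. The stationarity equations are
$$v\xi'(a)=\kappa E\rho\,\xi'(\rho v),\qquad\kappa E=1+\Theta=\frac{1-as}{1-a^2}.\tag{A.3}$$
Eliminating $\kappa E$ gives $v\ge0$ and $s(1-\rho^2s)(1-a^2)=\rho^2(1-as)^2$. This simplifies to
$$s=\rho^2(1+T^2).$$
Write $T=\tan\tau$ and $a=\sin\omega$. The definition of $T$ becomes $\sin(\omega-\tau)=\rho^2/\cos\tau$. Also $\Theta=\tan\tau\tan\omega$, and $\Theta<1$ means $\tau<\tau_1$. So $(v,a)=P(\tau)$ and $\kappa=K(\tau)$. Conversely, each $P(\tau)$ is stationary for $\Psi_{K(\tau)}$. Therefore
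$$\frac d{d\tau}\Psi_\kappa(P(\tau))=\Big\{\frac1\kappa-\frac1{K(\tau)}\Big\}\frac d{d\tau}\sqrt{\tan\tau}.\tag{A.4}$$

We claim that $K=T^{-1/2}+T^{1/2}\tan\omega$ is strictly convex in $\log T$. With $w=\tan(\omega-\tau)$,
$$w^2=\sum_{k\ge1}\rho^{4k}(1+T^2)^k,\qquad\tan\omega=(T+w)\sum_{k\ge0}(Tw)^k.$$
Sums, products and positive powers preserve log-convexity in $\log T$, which proves the claim.

So $K=\kappa$ has at most two roots, and $K(0+)=\infty$. By (A.4), only the smallest root can give a maximum. The only possible finite maximizer is thus $P(\tau_\kappa)$. The whole arc $P$ lies in $\{a\le\cos\tau_1\}$, and $K>1$ on it.

*Step 2: maximizers at infinity.* By (A.2),
$$\partial_v\Psi_\kappa(v,1)=\rho\xi'(\rho v)-\kappa^{-1}v\sqrt{\xi''(t_0)}.$$
This is positive for $v<0$. For $v\ge0$, it has the sign of $\kappa^2\rho^2-H(s)$. From $s=(2t_0^2-1)/t_0$ we get
$$(1-s)\xi''(t_0)=\frac{1+2t_0}{(1+t_0)\sqrt{1-t_0^2}}.\tag{A.5}$$
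Both (A.5) and $s(1-\rho^2s)/(1-s)$ increase with $s$. Their product $H$ therefore increases strictly from $0$ to $\infty$. So (4) has a unique solution, and it is the unique maximizer on $\{a=1\}$.

*Step 3: the point at infinity has larger $E$.* Suppose $P(\tau_\kappa)=(v,a)$ is defined. We show that $E(v^2,a)<E(v_\infty^2,1)$.

Write $s_\infty=v_\infty^2$ and $t_0(s_\infty)=\cos\chi$. Then
$$E(s_\infty,1)=\sqrt{\tan\chi}+\int_0^\chi\sqrt{\cot x}\,dx\ge\sqrt{\tan\chi}+\chi\sqrt{\cot\chi}\ge2\sqrt\chi.$$
If $\rho=0$, then $\chi=\pi/4$, while $E(v^2,a)=\sqrt{\tan\tau}<1$. The claim follows in this case.

Suppose $\rho>0$. The first equation of (A.3) and the minimizing property of $t_0$ give
$$\kappa^2\rho^2=s(1-\rho^2s)\,\frac{\xi'(a)}{a-s}\ge H(s).$$
Hence $s_\infty\ge s\ge\rho^2$. By (4) and (A.5),
$$\kappa^2\ge(1-s_\infty)\xi''(\cos\chi)\ge1/\sin\chi.$$
Consequently $\kappa E(s_\infty,1)\ge2>1+\Theta=\kappa E(v^2,a)$.

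*Step 4: a single crossing.* Let $I$ be the set of $\kappa$ with a finite maximizer, and $B$ the set with a maximizer at infinity. They cover $(0,\infty)$. Both are closed, because the arc $P$ stays away from $a=1$. Since $K>1$, small $\kappa$ are not in $I$. Large $\kappa$ are not in $B$: the squared distance in (2) is bounded below at $r=\infty$, whereas $L_\lambda(\gamma,1)=0$.

Adding the two optimality inequalities shows that $E$ at a maximizer cannot increase when $\kappa$ increases. At $\kappa_0\in I\cap B$ there are exactly two maximizers, and maximizers for nearby $\kappa$ are close to one of them. Step 3 then shows that some interval immediately to the right of $\kappa_0$ misses $B$, and some interval immediately to the left misses $I$.

Suppose $\kappa_1\in I$ and $B$ meets $(\kappa_1,\infty)$. The infimum of that intersection lies in $I\cap B$. If it equals $\kappa_1$, it violates the first property. Otherwise it violates the second. Hence $B=(0,\kappa_c]$ and $I=[\kappa_c,\infty)$ for some $\kappa_c$. By Steps 1 and 2, equation (6) holds exactly on $I\cap B$. ∎

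## C. Nonexistence

For $p\in(0,1]$ and $h\in\mathbb R^n$, let $\|h\|_{(p)}$ be the sum of the $\lceil pn\rceil$ largest $|h_i|$. The next lemma is a version of random ellipsoid fitting (see Bandeira et al., 2024) that holds uniformly over perturbations.

**Lemma A.3.** *Fix $p$, and let $d\to\infty$ with $n/d\to\nu\in[1/p,\infty)$. Put $\delta_0=c/\sqrt{\nu p\log(e/p)}$ for a small absolute constant $c\le1/2$. With probability tending to one, the following holds for every $\delta\in[-\delta_0,\delta_0]^n$ with at most $pn$ nonzero entries. There is $Q_\delta\succeq0$ such that $X_i^\top Q_\delta X_i=1+\delta_i$ for all $i$.*

**Proof.** Put $A(h)=d^{-1}\sum_ih_iX_iX_i^\top$, and let $\|\cdot\|_*$ be the nuclear norm. We may assume that
$$|X_i^\top X_j/d-\mathbf 1\{i=j\}|\le C\sqrt{\log d/d}\quad\text{for all }i,j.\tag{A.6}$$
It suffices to prove
$$\|A(h)\|_*\ge2\delta_0\|h\|_{(p)}\quad\text{for all }h.\tag{A.7}$$
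Indeed, let $t_i=1+\delta_i-\|X_i\|^2/d$. Since $\|h\|_1\le\|h\|_{(p)}/p$, we get
$$h^\top t\le(\delta_0+o(1))\|h\|_{(p)}\le\|A(h)\|_*.$$
By separation, there is a symmetric $\Delta$ with $\|\Delta\|_{\rm op}\le1$ and $X_i^\top\Delta X_i/d=t_i$ for all $i$. Take $Q_\delta=(I+\Delta)/d$.

To prove (A.7), normalize $\|h\|_{(p)}=1$. Write $h=h'+h''$, where $h'$ keeps the entries exceeding $d^{-1/4}$ in absolute value. Then $h'$ has at most $d^{1/4}/p$ nonzero entries, and $\|h''\|_2^2\le d^{-1/4}/p$. Put $b=\|h'\|_1$.

*Large entries.* By (A.6) and Gershgorin's theorem, $\|A(\operatorname{sign}h')\|_{\rm op}\le1+o(1)$. Its trace inner product with $A(h)$ is
$$\sum_{i,j}h_i\operatorname{sign}(h_j')\,(X_i^\top X_j/d)^2=b+o(1).$$
Hence $\|A(h)\|_*\ge b-o(1)$.

*Small entries.* Let $X',X''$ be disjoint blocks of $\lfloor d/2\rfloor$ columns of the design. With probability tending to one, $X'$ has two properties:

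- Each row has squared norm in $[d/3,d]$.
- Each set $J$ of $\lceil pn\rceil$ rows satisfies $\|X_J'\|_{\rm op}\le C\sqrt{pn\log(e/p)}$.

The second follows from the Gaussian operator norm bound and a union bound. Condition on such an $X'$.

Fix $h''$ and put $D=X'^\top\operatorname{diag}(h'')$. Then $DX''/d$ is a block of $A(h'')$, so $\|A(h'')\|_*\ge\|DX''\|_*/d$. Let $J$ index the largest $|h_i''|$. Testing $D$ against $X'^\top\operatorname{diag}(\mathbf 1_J\operatorname{sign}h'')$ gives
$$\|D\|_*\ge\frac{d\,\|h''\|_{(p)}}{3\|X_J'\|_{\rm op}}.$$

Up to a rotation, $DX''$ has the law of $\Lambda\mathsf G$, where $\Lambda$ holds the singular values of $D$ and $\mathsf G$ is square standard Gaussian. Test against the polar factor of $\mathsf G$. The matrix $\mathbb E(\mathsf G\mathsf G^\top)^{1/2}$ is a multiple of the identity of order $\sqrt d$, so
$$\mathbb E\|DX''\|_*\ge\operatorname{tr}\{\Lambda\,\mathbb E(\mathsf G\mathsf G^\top)^{1/2}\}\ge c'\sqrt d\,\|D\|_*.$$
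Thus $\mathbb E\|DX''\|_*/d\ge c_1\|h''\|_{(p)}$, where $c_1=c''/\sqrt{\nu p\log(e/p)}\le1$ and $c''$ is absolute.

The map $X''\mapsto\|DX''\|_*/d$ is Lipschitz with constant $\|D\|_F/d\le(pd^{5/4})^{-1/2}$. It falls more than $d^{-1/16}$ below its mean with probability at most $\exp(-pd^{9/8}/2)$. The possible vectors $h''$ have an $\ell_1$-net of radius $1/d$ and size $e^{O(d\log d)}$. Moreover, $\|A(\cdot)\|_*$ is $2$-Lipschitz in $\ell_1$. So, uniformly in $h''$,
$$\|A(h'')\|_*\ge c_1\|h''\|_{(p)}-o(1)\ge c_1(1-b)-o(1).$$

Since $\|A(h')\|_*\le b+o(1)$, the two bounds combine to
$$\|A(h)\|_*\ge\max(b,\,c_1-2b)-o(1)\ge c_1/3-o(1).$$
This proves (A.7). ∎

**Proof of Lemma 4.6.** Condition on the data and on the event of Lemma A.3, with $\nu=\lambda/\theta^2$. We choose $p$ below. Fix $\beta$ and a set $J$ with $|J|\le pn$. Write
$$\phi_i=\phi(X_i^\top\beta),\qquad w_i=1-|\phi_i|>0.$$

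*Rounding.* Draw $S$ as in Assumption 4.2, and independent standard Gaussian vectors $g_1,g_2$. Set
$$z_1=\beta/S+(Q_0/2)^{1/2}g_1,\qquad\delta_i=-\delta_0\mathbf 1\{i\in J\}\operatorname{sign}(y_iX_i^\top z_1),$$
$$z=z_1+(Q_\delta/2)^{1/2}g_2.$$
The second step perturbs correctly classified points less and misclassified points more. We claim that, for an absolute constant $c_2>0$,
$$\mathbb E\,y_i\operatorname{sign}(X_i^\top z)\ge y_i\phi_i+c_2\delta_0w_i\mathbf 1\{i\in J\}.\tag{A.8}$$

Put $\phi_0=2\Phi-1$. Given $S$, let $x=y_iX_i^\top\beta/S$ and $U=\sqrt2\,y_iX_i^\top z_1\sim N(\sqrt2x,1)$. The conditional expectation in (A.8) is $\mathbb E\phi_0(U/\sqrt{1+\delta_i})$. Since $\mathbb E\phi_0(U)=\phi_0(x)$, this settles $i\notin J$.

For $i\in J$ we have $U/\sqrt{1+\delta_i}\ge U+\delta_0|U|/4$. The normal hazard rate is at least $1$ on $[1,\infty)$, so
$$\phi_0(U/\sqrt{1+\delta_i})-\phi_0(U)\ge c\delta_0(1-|\phi_0(U)|)\mathbf 1\{|U|\ge1\}.$$
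To bound the mean of the right side, assume by symmetry that $x\ge0$. Let $V=U+Z$, with $Z$ independent and standard normal. That mean is at least $2c\delta_0\mathbb P(U\ge1,V<0)$.

Given $V<0$, we have $V\ge-1$ with probability bounded below, because $V$ has variance $2$ and nonnegative mean. Given such a $V$, the variable $U$ is normal with variance $1/2$ and mean at least $-1/2$. Hence
$$\mathbb P(U\ge1,V<0)\ge c'\mathbb P(V<0)=c'(1-\phi_0(x))/2.$$
Averaging over $S$ proves (A.8).

*Comparing likelihoods.* Let $\mathsf L$ be the affine function that agrees with $\log(1+\theta t)$ at $t=\pm1$. Its slope is at least $\theta$. For $\theta\le1/2$ and $|t|\le1$,
$$\log(1+\theta t)\le \mathsf L(t)+4\theta^2(1-|t|).$$
Almost surely, $\ell(tz)\to\sum_i\mathsf L(y_i\operatorname{sign}X_i^\top z)$ as $t\to\infty$. Taking expectations and using (A.8),
$$\sup\ell-\ell(\beta)\ge c_2\theta\delta_0\sum_{i\in J}w_i-4\theta^2\sum_{i=1}^nw_i.$$
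So $\beta$ is not a maximizer if
$$c_2\delta_0>8\theta\qquad\text{and}\qquad\sum_{i\in J}w_i\ge\sum_{i\notin J}w_i.\tag{A.9}$$

*Choosing $J$.* We have $\delta_0/\theta=c/\sqrt{\lambda p\log(e/p)}$. If $\lambda$ is below an absolute constant, (A.9) holds for every $\beta$ with $p=1$ and $J=\{1,\dots,n\}$.

In general, choose $p=p(\lambda)$ small enough for the first condition. Choose $t$ with $\mathbb P(|Z|\le2t)=p/2$, so that $\mathbb P(|Z|\le t)\ge p/4$. If $\varepsilon$ is small, then $\nu$ is large, and in particular $\nu\ge1/p$. The Vapnik–Chervonenkis inequality then shows that, with probability tending to one, every unit vector $u$ has

- at most $pn$ points with $|X_i^\top u|\le2t$;
- at least $pn/8$ points with $|X_i^\top u|\le t$.

For $\beta=ru$, take $J=\{i:|X_i^\top u|\le2t\}$. Then
$$\sum_{i\in J}w_i\ge\frac{pn}8\{1-\phi(rt)\},\qquad\sum_{i\notin J}w_i\le n\{1-\phi(2rt)\}.$$
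By (7), the second condition in (A.9) holds for all $r\ge M$, where $M$ depends only on $p$ and $G$. ∎

**Proof of Theorems 4.7 and 4.8.** For $M>0$, put
$$\Delta_n=\sup_{r\ge M}L_n-\sup_{r\le M}L_n,$$
and define $\Delta$ in the same way from $L_\lambda$. One observation changes $\Delta_n$ by at most $2\varepsilon/d$. So $\operatorname{Var}\Delta_n=O(1/d)$, whether $\varepsilon\le1$ is fixed or tends to zero. By Lemma 4.4, $\mathbb E\Delta_n\to\Delta$ along every sequence satisfying Assumption 4.3.

Suppose $\Delta\ne0$. For every sufficiently small fixed $\varepsilon$,
$$\limsup_{d\to\infty}|\mathbb E\Delta_n-\Delta|\le|\Delta|/2.$$
Otherwise a diagonal sequence would contradict the convergence just shown. By Chebyshev's inequality, $\Delta_n$ has the sign of $\Delta$ with probability tending to one.

If every maximizer of $L_\lambda$ is finite, choose $M$ with $\Delta<0$. The continuous function $\ell$ then attains its supremum in the ball of radius $M$.

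If every maximizer is at infinity, take $M>0$ from Lemma 4.6. Then $\Delta>0$. Values at infinity are limits along rays, so no maximizer of $\ell$ lies in the ball. By Lemma 4.6, none lies outside it. This proves Theorem 4.8(i), and Lemma 4.5 gives Theorem 4.7.

Part (ii) follows from Lemma 4.6 with $M=0$, and from the fact that $\max_mL_\lambda(\infty,m)<0=L_\lambda(\gamma,1)$ for large $\lambda$.

For (iii), the squared distance in (2) is $\mathbb E\phi(rZ)^2$, which increases strictly on $[0,\infty]$. Adding the optimality inequalities for $L_\lambda/\sqrt\lambda$ at two levels shows that maximizing radii cannot increase with $\lambda$. Parts (i) and (ii) finish the proof. ∎

## D. Optimality and inference

**Proof of Theorem 4.9.** Write $\zeta=\zeta_\gamma$. By (A.1), on $[0,1)$ the function $\sqrt{1-t^2}\,\zeta'(ct)$ is nonincreasing for each $c\in[0,1]$, and $\zeta''(t)/\zeta'(t)\le t/(1-t^2)$. In particular, $q/\{(1-q)\zeta'(q)\}$ increases strictly from $0$ to $\infty$. So (5) has a unique solution $q=q_\lambda$, continuous in $(\gamma,\lambda)$.

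*Step 1: the estimator.* The component of $\sum_iy_iX_i$ orthogonal to $u_*$ has squared norm distributed as $n\chi^2_{d-1}$. The parallel component is $n\theta\,\mathbb EZ\phi(\gamma Z)+O_P(\sqrt n)$. Since $\mathbb EZ\phi(\gamma Z)$ increases strictly in $\gamma$, the pair $(\widehat\gamma,\widehat q)$ is consistent.

The link $\psi$ is a mixture of probit links with slopes $\gamma\sqrt q/\sqrt{S^2+\gamma^2(1-q)}$. The logarithms of these slopes are locally Lipschitz in $(\gamma,q)$, uniformly in $S$. Hence $\psi$ is locally Lipschitz in $(\gamma,q)$ in supremum norm. Letting these two parameters vary locally therefore gives a regular class, and Lemma A.1(a,b) allows us to replace $\widehat\psi$ by $\psi$.

For $f_u(x)=\psi(x^\top u)$,
$$\langle f_u,f_{u'}\rangle=\zeta(q\,u^\top u'),\qquad\langle f_u,f_*\rangle=\zeta(\sqrt q\,u^\top u_*).$$
As in Lemma 4.4, the profile of the objective in $m=u^\top u_*$, divided by $d$, converges uniformly. Up to a constant, its limit is
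$$\lambda\zeta(\sqrt q\,m)+\sqrt\lambda\,\mathcal E_\zeta(qm^2,q)\ \le\ \lambda\zeta(\sqrt q\,m)+\sqrt{\lambda q\zeta'(q)(1-m^2)}.$$
Equality holds at $m=\sqrt q$ by Lemma A.2(b), because $(t-q^2)\zeta''(t)/\zeta'(t)\le q^2/(1+q)<1$ on $(q^2,q]$.

The right side increases for $m\le0$. For $m>0$, its derivative has the sign of
$$\lambda\sqrt q\,\zeta'(\sqrt q\,m)\frac{\sqrt{1-m^2}}m-\sqrt{\lambda q\zeta'(q)}.$$
This decreases strictly, and by (5) it vanishes at $m=\sqrt q$. Hence $\widehat u^\top u_*\to\sqrt q$ in probability. By boundedness,
$$\mathbb E\|\widetilde\beta-\beta_*\|^2\to\gamma^2(1-q),\qquad\mathbb E\|f_{\widehat u}-f_*\|^2\to\mathcal R(\lambda):=\zeta(1)-\zeta(q_\lambda).\tag{A.10}$$
By equivariance, these risks do not depend on $u_*$.

*Step 2: the lower bound.* By Section 2, it suffices to consider RR. We use an area argument in the manner of Deshpande & Montanari (2014).

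Let $u_*$ be uniform on the sphere. Let $\bar f_k$ be the posterior mean of $f_*$ after $k$ observations, and put
$$R_k=\mathbb E\|f_*-\bar f_k\|^2,\qquad\mathcal R_d(t)=R_{\lfloor td/\theta^2\rfloor}.$$
The sequence $R_k$ is nonincreasing. By (A.10), $\limsup\mathcal R_d(t)\le\mathcal R(t)$ for every $t>0$.

Let $\mathcal I_k$ be the mutual information between $u_*$ and $k$ observations. The divergence between two random signs with means $b,b'\in[-\theta,\theta]$ is at most $(b-b')^2/\{2(1-\theta^2)\}$. So
$$\mathcal I_{k+1}-\mathcal I_k\le\frac{\theta^2R_k}{2(1-\theta^2)}.$$

Take $k=\lfloor td/\theta^2\rfloor$ and $0<m<\sqrt{q_t}$. By Step 1, the event $\widehat u^\top u_*\ge m$ has probability tending to one. If $\widehat u$ and $u_*$ were independent, its probability would be at most $(1-m^2)^{(d-1)/2}$. Data processing gives $\liminf\mathcal I_k/d\ge-\frac12\log(1-q_t)$. Therefore
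$$\liminf\int_0^t\mathcal R_d\ge-\log(1-q_t).$$
On the other hand, integration by parts and (5) give
$$\int_0^t\mathcal R=t\mathcal R(t)+\int_0^{q_t}\frac x{1-x}\,dx=t\mathcal R(t)-q_t-\log(1-q_t).$$
Subtracting,
$$\limsup\int_0^t(\mathcal R-\mathcal R_d)\le q_t\Big\{\frac{\zeta(1)-\zeta(q_t)}{(1-q_t)\zeta'(q_t)}-1\Big\}.\tag{A.11}$$
The right side tends to $0$ as $t\to\infty$, since $\zeta'(1)<\infty$.

Suppose $R_n\le\mathcal R(\lambda)-2\eta$ along a subsequence, for some $\eta>0$. By monotonicity and continuity, $\liminf(\mathcal R-\mathcal R_d)\ge\eta$ on an interval to the right of $\lambda$. This lower limit is nonnegative elsewhere. Fatou's lemma then contradicts (A.11) for large $t$. Hence $R_n\to\mathcal R(\lambda)$.

By (A.10) and Pythagoras' theorem, $\mathbb E\|\bar f_n-f_{\widehat u}\|^2\to0$. Project both functions onto the linear functions of $x$, and divide by $\mathbb EZ\phi(\gamma Z)>0$. This gives
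$$\mathbb E\big\|\mathbb E(u_*\mid\text{data})-\sqrt q\,\widehat u\big\|^2\to0.$$
The Bayes risk for $\beta_*$ therefore tends to $\gamma^2(1-q)$. It bounds the minimax risk from below, and (A.10) matches it. ∎

**Proof of Theorem 4.10.** By Lemmas 4.4 and 4.5, the MLE exists with probability tending to one, and its coordinates $(v,a)$ converge to $P(\tau)$.

Following Zhao et al. (2022), write $\widehat\beta=\mu_n\beta_*+\sigma_nU$. By rotation invariance, $U$ is uniform on the unit sphere of $\beta_*^\perp$. The first term is absent if $\gamma=0$. Otherwise $\mu_n\to v/(\gamma\sqrt{1-a})=\mu$, which exceeds $1$ because $a>\rho^2$. In both cases,
$$\sigma_n^2\to\frac{a-v^2}{1-a}=\sigma^2,\qquad\sqrt d\,U_j\Rightarrow N(0,1).$$
This proves the first claim.

The information is
$$\widehat J=\theta^2\sum_i\frac{\phi'(X_i^\top\widehat\beta)^2}{1-\theta^2\phi(X_i^\top\widehat\beta)^2}X_iX_i^\top,\qquad\phi'(t)^2=\frac2\pi e^{-t^2}.$$
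For fixed $b$, the functions $\phi'(x^\top\beta)^2\min\{(x^\top u)^2,b\}/b$ form a regular class. They obey a uniform law of large numbers, since $d/n\to0$. So do the functions $\min\{(x^\top u)^2,b\}$. The sample covariance tends to $I$ in operator norm, so the truncation error is at most $\mathbb E(Z^2-b)_++o_P(1)$, uniformly over unit $u$. Letting $b\to\infty$ shows that $\widehat J/(n\theta^2)$ is within $o_P(1)$ of its population version in operator norm.

That population matrix has $\widehat\beta$ as an eigenvector, with eigenvalue bounded away from zero. On $\widehat\beta^\perp$ its eigenvalue is
$$\frac2\pi(1+2\|\widehat\beta\|^2)^{-1/2}\to\frac2\pi\sqrt{\frac{1-a}{1+a}}.$$
Since $\widehat\beta_j/\|\widehat\beta\|\to0$ and $\kappa=K(\tau)$,
$$d(\widehat J^{-1})_{jj}\to\frac{\sigma^2}{\kappa^2\tan\tau}=\frac{\sigma^2}{(1+\tan\tau\tan\omega)^2}.\qquad∎$$

**Proof of Corollary 4.11.** Apply the same decomposition to $\widetilde\beta/\widehat q$. Since $\widehat u^\top u_*\to\sqrt q$, it has $\mu_n\to1$ and $\sigma_n^2\to\gamma^2(1-q)/q$. This gives the coverage.

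For optimality, multiply $\check\beta$ by $\gamma^2/(\gamma^2+V)$ and project onto the ball of radius $\gamma$. The loss of this estimator is bounded and tends to $\gamma^2V/(\gamma^2+V)$. Its risk is constant on the sphere by equivariance. Theorem 4.9 gives $V/(\gamma^2+V)\ge1-q$, which is the claim. ∎
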